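# Temporal Deontic STIT Logic with Real-Valued Histories: Decidability and a Debreu-Type Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horty's dominance ought is interpreted over branching time, where every maximal chain of moments is a history and has a real number as its utility. We prove that the resulting logic is decidable for the language with past and future tense, settledness, individual and grand coalition agency, and individual obligation. Time may be any tree without last moments, and the number of choices is unrestricted. We also characterize the logic by a class of frames without utilities. Last, we show that a linear order of utilities yields the same logic as the reals exactly when it contains a copy of $\mathbb R$ and no copy of the lexicographic product $\mathbb R\times 2$. Each of these two conditions is detected by a single formula about violable obligations.

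## 1 Introduction

A machine that ranks its options by utility treats "better than" as a relation between numbers. This is a substantive assumption: Debreu [8] observed that lexicographic preferences need not have a real-valued representation. One would like to know which inferences about obligation rest on the assumption, and whether they can be checked mechanically.

STIT logic [1] makes these questions precise. In Horty's utilitarian semantics [10], agents choose among the histories of a tree, each history has a real utility, and obligations are determined by dominance between choices. Murakami [12] axiomatized and decided the atemporal logic. Van Berkel and Lyon [2] combined it with Lorini's temporal STIT logic [11] to obtain $\mathsf{TDS}$. They characterized $\mathsf{TDS}$ by neutral relational frames, and by utilities that may change along a history. They also noticed that, once utilities are attached to histories, their range matters: two values can make contrary-to-duty reasoning impossible in the future. They pointed to real values as a remedy.

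To our knowledge, the decision problem for tense over Horty's own models has remained open. Relational frames correspond to trees with a selected bundle of histories [5]. Decidability is known in discrete time, both without obligations [3] and with obligations given by an accessibility relation [14], and model checking is studied in [15]. Gurevich and Shelah [9] decided the theory of arbitrary trees with quantification over nodes and branches, but their structures carry no utilities. Real utilities impose a global constraint on a tree, because only countably many disjoint open intervals fit on the line.

We work with the language of [2], over trees without last moments in which all maximal chains are histories (Sec. 2). Our contributions are as follows. First, we decide real-valued satisfiability by means of a finite game with transfinite plays (Secs. 3 and 4). Second, we give a utility-free characterization of the logic, and show that finitely many choices per moment and countable histories suffice (Sec. 4). Third, we determine all linear utility scales that have the same logic as $\mathbb R$. Last, we show that the problem found in [2] for two values returns for the reals after infinitely many choices. It yields a validity that $\mathsf{TDS}$ does not prove.

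## 2 A Real-Valued Temporal Deontic STIT Logic

In this section we define the language, the utilitarian models, and their neutral counterparts. We work in ZFC.

**Definition 1 (The Language).** Let $Ag=\{1,\dots,n\}$ with $n\ge1$. Formulae are given by
$$\phi::=p\mid\neg\phi\mid\phi\land\phi\mid\Box\phi\mid[i]\phi\mid[Ag]\phi\mid\mathsf G\phi\mid\mathsf H\phi\mid\otimes_i\phi,$$
where $p$ is a propositional variable and $i\in Ag$.

The duals of $\Box,[Ag],\mathsf G$ are $\Diamond,\langle Ag\rangle,\mathsf F$, and $\bot$ is $p\land\neg p$. The deliberative ought $\otimes_i^d\phi:=\otimes_i\phi\land\neg\Box\phi$ expresses an obligation that can be violated.

**Definition 2 (Frames and $L$-Valued Models).** A *tree* $(T,<)$ is a non-empty strict partial order without maximal elements in which the predecessors of each element form a chain. Its elements are *moments* and its maximal chains are *histories*. Let $\mathcal H_m$ be the set of histories containing $m$. A *frame* is a tree with a partition of each $\mathcal H_m$ into *choices*, for each agent, such that:

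- **(C1)** For each *profile* $a=(a_1,\dots,a_n)$ of choices at $m$, the *cell* $\bigcap_i a_i$ is non-empty.
- **(C2)** If $m<m'$, then all histories through $m'$ lie in one cell at $m$. We call its profile the profile *towards* $m'$.

A *scale* is a non-empty linear order $L$. An *$L$-valued model* is a frame with a function $util$ from histories to $L$ and a valuation. The valuation assigns to each variable a set of pairs $m/h$ with $m\in h$.

These are the traditional BT+AC frames. One may also demand that any two moments have a common lower bound, since restricting a model to a connected component preserves truth.

A history *takes* $a$ at $m$ if it lies in the cell of $a$. We write $U(m)$ for the set of utilities of $\mathcal H_m$, and $U(m,a)$ for that of the cell of $a$. For $U,U'\subseteq L$, let $U\le U'$ mean that $u\le u'$ for all $u\in U$ and $u'\in U'$, and define $U<U'$ likewise. For choices $K,K'$ of agent $i$ at $m$, put
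$$K\preceq K'\iff U(m,(K,s))\le U(m,(K',s))\text{ for all tuples $s$ of choices of the other agents.}$$
The choice $K$ is *dominated* by $K'$, written $K\prec K'$, if $K\preceq K'$ and $K'\not\preceq K$. By (C1), $\preceq$ is transitive.

**Definition 3 (Semantics).** Variables and Boolean connectives are evaluated as usual. Let $|\phi|_m=\{h\in\mathcal H_m: m/h\models\phi\}$.

1. $m/h\models\Box\phi$ iff $|\phi|_m=\mathcal H_m$.
2. $m/h\models[i]\phi$ iff the choice of $i$ containing $h$ is included in $|\phi|_m$.
3. $m/h\models[Ag]\phi$ iff the cell containing $h$ is included in $|\phi|_m$.
4. $m/h\models\mathsf G\phi$ iff $m'/h\models\phi$ for all $m'>m$ in $h$, and symmetrically for $\mathsf H$.
5. $m/h\models\otimes_i\phi$ iff for each choice $K\not\subseteq|\phi|_m$ of $i$ there is $K'\succ K$ such that $K'$ and all $K''\succeq K'$ are included in $|\phi|_m$.

$\mathsf{Log}(L)$ is the set of formulae true everywhere in all $L$-valued models.

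When there are finitely many choices, clause 5 says that all undominated choices are included in $|\phi|_m$. Indeed, every dominated choice is then dominated by an undominated one, and any $K''\succeq K'$ is undominated if $K'$ is.

**Definition 4 (Marked Frames and Models).** A *marked frame* is a frame with the following data at each moment: an idempotent map $f_i$ on the choices of each agent $i$, and a set of profiles called *deviating*.

Fixed points of $f_i$ are *ideal* choices, and a profile is ideal if all its components are. A moment is *trivial* if all its choices are ideal. Write $a\sqsubset b$ if $a\neq b$ and $b_i\in\{a_i,f_i(a_i)\}$ for all $i$. A moment $m$ is *regular* if the profile towards $m$ is deviating at only finitely many earlier moments. We require:

- **(M1)** If $a\sqsubset b$, then $a$ or $b$ is deviating.
- **(M2)** Trivial moments have no deviating profiles.
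- **(M3)** Non-trivial moments are regular.

A *marked model* adds a valuation. In it, $\otimes_i\phi$ holds iff all ideal choices of $i$ are included in $|\phi|_m$. The other clauses are unchanged.

The relation $\sqsubset$ is a strict partial order whose maximal elements are the ideal profiles. Think of $f_i(K)$ as an ideal improvement of $K$.

A deviation need not be a violation. To see where deviations come from, enumerate the rationals and attach to a moment the first one lying strictly between two of its utilities. At a non-trivial moment, call a profile deviating if its cell does not have utilities on both sides of that rational. Of two cells with $U\le U'$, at least one deviates. Each deviation increases the index of the attached rational, so after infinitely many deviations all remaining histories have the same utility.

Our first theorem says that this is all the language can see of the reals. An *embedding* of scales is a strictly increasing map. The scale $\mathbb R\times2$ is $\mathbb R\times\{0,1\}$, ordered lexicographically. It does not embed in $\mathbb R$, since the images of $(x,0)$ and $(x,1)$ would be separated by a different rational for each $x$.

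**Theorem 1 (Decidability and Representation).** *For every formula $\phi$, the following are equivalent:*

1. *$\phi$ has an $L$-valued model for some scale $L$ in which $\mathbb R\times2$ does not embed;*
2. *$\phi$ has a marked model;*
3. *$\phi$ has a $[0,1]$-valued model in which each history is countable and each moment has finitely many choices.*

*It is decidable, given $n$ and $\phi$, whether these conditions hold. In particular, $\mathsf{Log}(\mathbb R)$ is decidable.*

## 3 A Decidable Game for Satisfiability

In this section we associate a game with a fixed formula $\phi$. We show that its winner is computable, and that the first player wins under condition 1 or 2 of Theorem 1. The lemmata of this section are proved in App. A.

We begin with finite descriptions of moments. Let $\Phi$ be the set of subformulae of $\mathsf G\neg\phi$ and $\mathsf G\bot$. A *type* is a set $t\subseteq\Phi$ that omits $\mathsf G\bot$ and respects the truth tables for the negations and conjunctions in $\Phi$. A *label* $e$ consists of a non-empty set $C_e$ of types and a status, which is *steady*, *deviating* or *spent*. Let $E$ be the finite set of labels.

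**Definition 5 (Boards).** A *board* consists of non-empty sets $A_i$, idempotent maps $f_i:A_i\to A_i$, and a map $\lambda:\prod_iA_i\to E$. We use the terminology of Definition 4, and give each profile the status of its label. The *row* of $K\in A_i$ is the set of profiles $a$ with $a_i=K$. A formula *holds throughout* a set of profiles if it belongs to all types of all their labels. We require:

- **(B1)** Let $t\in C_{\lambda(a)}$. A formula $\Box\psi$, $[i]\psi$, $[Ag]\psi$ or $\otimes_i\psi$ from $\Phi$ is in $t$ iff $\psi$ holds throughout, respectively, all profiles, the row of $a_i$, $\{a\}$, or the rows of all ideal elements of $A_i$.
- **(B2)** Conditions (M1) and (M2) hold.
- **(B3)** Either all profiles are spent or none is.

A *menu* is the range of $\lambda$ in some board.

By (M1), a board with spent profiles is trivial.

**Lemma 1 (Finite Boards).** *Every menu is the range of a finite board, and the set of menus is computable.*

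Next we describe stretches of time. A *word* is a linear order, possibly empty, in which each point $x$ carries a menu $\mu(x)$ and a label $e(x)\in\mu(x)$. A point has the status of its label. Concatenation is written $+$.

For $t\subseteq\Phi$, let $t^{\mathsf G}=\{\psi:\mathsf G\psi\in t\}$ and $t^{\mathsf H}=\{\psi:\mathsf H\psi\in t\}$. A *boundary* is a pair $(\gamma,\eta)$ with $\gamma\subseteq\Phi^{\mathsf G}$ and $\eta\subseteq\Phi^{\mathsf H}$. It records what always holds after and before a cut in time. It is *initial* if $\eta=\Phi^{\mathsf H}$ and *final* if $\gamma=\Phi^{\mathsf G}$. Let $I$ be the set of initial boundaries.

**Definition 6 (Runs).** A *run* on a word $w$ from $(\gamma,\eta)$ to $(\gamma',\eta')$ assigns a type $\rho(x)\in C_{e(x)}$ to each point, so that
$$\rho(x)^{\mathsf G}=\gamma'\cap\bigcap_{y>x}\rho(y),\qquad \rho(x)^{\mathsf H}=\eta\cap\bigcap_{y<x}\rho(y),$$
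$$\gamma=\gamma'\cap\bigcap_y\rho(y),\qquad \eta'=\eta\cap\bigcap_y\rho(y).$$
Empty intersections are $\Phi$. A run is *full* if it leads from an initial to a final boundary. For a set $R$ of boundaries, $R\cdot w$ is the set of boundaries reached by runs on $w$ starting in $R$.

Runs on $u+w$ are exactly the concatenations of runs on $u$ and $w$ that meet in a common boundary. A single type $t$ leads from $in(t):=(t^{\mathsf G}\cap t,\,t^{\mathsf H})$ to $out(t):=(t^{\mathsf G},\,t^{\mathsf H}\cap t)$. Since $\mathsf G\bot\notin t$, the boundary $out(t)$ is never final. So a word with a run to a final boundary has no last point.

Call $w$ *supported from* $R$ if $in(t)\in R\cdot w_{<x}$ for every point $x$ and every type $t$ of every label in $\mu(x)$. Thus $u+w$ is supported from $I$ iff $u$ is supported from $I$ and $w$ is supported from $I\cdot u$.

For a label $e$, let $R_e=\{out(t):t\in C_e\}$. For non-empty $S\subseteq E$, let $R_S$ consist of the boundaries $(\gamma,\eta)$ for which some $D\subseteq\bigcup_{e\in S}C_e$ meets every $C_e$ with $e\in S$ and satisfies
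$$in(t)=out(t)=(\gamma\cap\textstyle\bigcap D,\ \eta)\quad\text{for all }t\in D.$$

**Lemma 2 (Summarizing the Past).** *Let $u$ be non-empty and supported from $I$. If $u$ has a last point, with label $e$, then $I\cdot u=R_e$. Otherwise $I\cdot u=R_S$, where $S$ is the set of labels occurring cofinally in $u$.*

**Definition 7 (Games).** A *game* has a finite set $Q$ of positions, a finite set of colours, and a position $\lim(S)$ for each non-empty set $S$ of colours. A *move* is a pair $(X,q)$ of a non-empty set of colours and a position. Each position has a set of *options*, and each option is a set of moves.

In a round, Builder picks an option of the current position. Challenger picks a move $(X,q)$ from it, and play proceeds to $q$. At a limit stage, play proceeds to $\lim(S)$, where $S$ consists of the colours occurring in cofinally many moves. A player who cannot pick loses.

Games of this kind were solved by Cristau and Horn [6]. We prove the following version directly, because we need its countable bound.

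**Lemma 3 (Determinacy).** *Given a game, one can compute $W\subseteq Q$ with the following properties. From $W$, Builder has a strategy that wins within a fixed countable ordinal number of rounds. From outside $W$, for each ordinal $\Omega$, Challenger has a strategy that does not lose in the first $\Omega$ rounds.*

In our game, Builder offers a possible future and Challenger asks for an alternative at one of its moments.

**Definition 8 (The Game $\mathcal G_\phi$).** The colours are the labels, and $\lim(S)=S$. The positions $q$, with associated sets $B_q\subseteq R_q$ of boundaries, are:

| position $q$ | $R_q$ | $B_q$ |
|---|---|---|
| $start$ | $I$ | $\{(\gamma,\eta)\in I:\neg\phi\notin\gamma\}$ |
| $(e,t)$ with $t\in C_e$ | $R_e$ | $\{out(t)\}$ |
| non-empty $S\subseteq E$ | $R_S$ | $R_S$ |

The position $(e,t)$ is *closed* if $e$ is spent. The position $S$ is closed if it contains a spent or deviating label. A *spine* for $q$ is a word $w$ such that:

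- **(S1)** $B_q\cdot w$ contains a final boundary.
- **(S2)** $w$ is supported from $R_q$.
- **(S3)** Each unspent point has no spent predecessor and only finitely many deviating predecessors. If $q$ is closed, all points are spent.

For a point $x$ of $w$, a label $e\in\mu(x)$ and a type $t\in C_e$, the corresponding *piece* is $w_{\le x}$ with its last label changed to $e$. The corresponding *exit* is the move $(X,(e,t))$, where $X$ is the set of labels of the points of the piece. The options of $q$ are the sets of all exits of a spine for $q$.

Builder wins a play by offering the empty spine, which is possible only at positions $S$. We say that *Builder wins* $\mathcal G_\phi$ if $start\in W$.

**Lemma 4 (Effectiveness).** *Every option comes from a countable spine, and $\mathcal G_\phi$ is computable.*

Two further lemmata concern utilities.

**Lemma 5 (Ideal Choices).** *At each moment $m$ of an $L$-valued model there are idempotent maps $f_i$ on the choices such that:*

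1. *for $\psi\in\Phi$, $\otimes_i\psi$ holds iff all ideal choices of $i$ are included in $|\psi|_m$;*
2. *$a\sqsubset b$ implies $U(m,a)\le U(m,b)$;*
3. *if $m$ is* flat*, that is, $|U(m)|=1$, then $m$ is trivial.*

**Lemma 6 (Cantor Schemes).** *For finite binary strings $s$, let $U_s\subseteq L$ satisfy $|U_s|\ge2$, $U_{s0}\cup U_{s1}\subseteq U_s$ and $U_{s0}\le U_{s1}$. For $x\in2^\omega$, let $U_x=\bigcap_kU_{x|k}$. If all $U_x$ are non-empty, then $\mathbb R$ embeds in $L$. If all $U_x$ have at least two elements, then $\mathbb R\times2$ embeds in $L$.*

**Theorem 2 (From Models to Strategies).** *Under condition 1 or 2 of Theorem 1, Builder wins $\mathcal G_\phi$.*

*Proof.* Take such a model, with tree $T$, and suppose that Builder does not win. Fix a strategy $\tau$ of Challenger that does not lose in the first $|T|^+$ rounds.

The type of $m/h$ is the set of formulae of $\Phi$ true there. At each moment we use the maps $f_i$ given by the marking or by Lemma 5, and we label each profile with the types of its cell. This satisfies (B1). Statuses will be assigned below.

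*Simulated plays.* Builder plays against $\tau$ while keeping a history $h_\alpha$ and an initial segment $c_\alpha$ of it. Initially $c_0=\emptyset$, and $\phi$ is true somewhere on $h_0$.

In round $\alpha$ he assigns statuses at the moments of $h_\alpha\setminus c_\alpha$, so that each carries a board. He offers the word $w$ formed by their menus and the labels of the profiles taken by $h_\alpha$. When $\tau$ picks an exit, he selects $x,e,t$ producing it. He lets $c_{\alpha+1}=\{y:y\le x\}$, and picks $h_{\alpha+1}$ through $x$ with label $e$ and type $t$ there. At a limit stage he takes the union of the segments and any history containing it.

Conditions (S1) and (S2) always hold. To see this, let $u$ be the concatenation of the earlier pieces and $q$ the current position. By (C2), each label of $u+w$ lists the types of the corresponding cell of $h_\alpha$. The types along any history through a moment $x\in h_\alpha$ therefore give a run on the part of $u+w$ before $x$. Hence $u+w$ is supported from $I$. Lemma 2 gives $I\cdot u=R_q$, and (S2) follows. The types along $h_\alpha$ form a full run whose boundary after $u$ lies in $B_q$, which gives (S1).

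The segments $c_\alpha$ increase strictly, so a simulated play has fewer than $|T|^+$ rounds. Since $\tau$ answers every legal offer, we obtain:

$(*)$ Builder cannot continue any simulated play in such a way that (S3) holds in all further rounds.

*Marked models.* Declare the profiles at irregular moments spent, and the others deviating or steady as marked. If the position is closed, then $u$ contains a spent point or infinitely many deviating points. All later moments are then irregular. So (S3) always holds, contradicting $(*)$.

*$L$-valued models.* We extract a Cantor scheme from $\tau$, in the spirit of the perfect set game [7]. A *guide* is a family $\mathcal Z$ of subsets of $L$ that is closed under supersets and has no members $U,U'$, equal or distinct, with $U\le U'$.

A guide assigns statuses at $m$ as follows. If $m$ is flat, all profiles are spent. Otherwise, $a$ is deviating if $m$ is non-trivial and $U(m,a)\notin\mathcal Z$, and steady in all other cases. By Lemma 5, this gives a board.

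For a history $h$, the sets $U(m)$ with $m\in h$ not flat are nested and have at least two elements. Their supersets therefore form a guide $\mathcal Z_h$. In each round, Builder picks some guide $\mathcal Z$, possibly empty. He uses $\mathcal Z$ at the moments with $U(m)\in\mathcal Z$, and $\mathcal Z_{h_\alpha}$ at the others.

Such an offer has at most two deviating points. Indeed, let $y<y'$ both be deviating. Then $y'$ is not flat, so the utility set of the cell taken at $y$ is in $\mathcal Z_{h_\alpha}$. Hence $\mathcal Z$ was used at $y$, and this set is not in $\mathcal Z$. So $\mathcal Z$ is not used after $y$, and the same argument excludes a deviating point after $y'$. In particular, each piece has finitely many deviating points. Since moments after a flat moment are flat, we obtain:

$(**)$ The offer satisfies (S3) if $u$ has finitely many deviating points, or if all moments of $h_\alpha\setminus c_\alpha$ are flat.

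Let $\mathcal P$ be the set of simulated plays of successor length whose pieces contain finitely many deviating points in total. It is non-empty by $(**)$. For $\pi\in\mathcal P$, let $U(\pi)$ be the utility set of the cell selected at its last exit. These sets decrease as plays are extended.

We claim that every $\pi\in\mathcal P$ has proper extensions $\pi',\pi''\in\mathcal P$ with $U(\pi')\le U(\pi'')$. Otherwise, the supersets of the sets $U(\pi')$, for proper extensions $\pi'\in\mathcal P$, form a guide $\mathcal Z$. Let Builder pick this guide in every further round. We show by transfinite induction that no further piece contains a deviating point.

By the induction hypothesis and $(**)$, the next offer is legal, and the resulting play $\pi'$ is in $\mathcal P$. Thus $U(\pi')\in\mathcal Z$. Every moment of the new piece, and the cell selected there, has a utility set including $U(\pi')$. So $\mathcal Z$ was used throughout the piece, and none of its points is deviating. This completes the induction. Builder's offers thus stay legal, contradicting $(*)$, and the claim follows.

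By the claim, choose $\pi_s\in\mathcal P$ for all finite binary strings $s$, so that $\pi_{s0}$ and $\pi_{s1}$ properly extend $\pi_s$ and $U(\pi_{s0})\le U(\pi_{s1})$. For $x\in2^\omega$, the union of the plays $\pi_{x|k}$ is a simulated play. By $(*)$ and $(**)$, some moment $m$ above all its segments is not flat. By (C2), $U(m)\subseteq U(\pi_{x|k})$ for all $k$. Lemma 6 now embeds $\mathbb R\times2$ in $L$, a contradiction. ∎

## 4 Transformations to Real-Valued Models

In this section we turn a winning strategy into a real-valued model. We first build a marked frame, then give each history an interval of possible utilities, and finally split the histories so that each has a single run and a single utility.

**Lemma 7 (Unfolding a Strategy).** *Suppose Builder wins $\mathcal G_\phi$. Then there is a marked frame with a map $k:T\to\mathbb N$ that is injective on each history. Each moment carries a finite board, with the choices, maps $f_i$ and deviating profiles of the frame. Reading each history as a word, we have:*

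1. *every history has a full run;*
2. *if $a$ is a profile at $m$ and $t\in C_{\lambda(a)}$, then some history taking $a$ has a full run with type $t$ at $m$;*
3. *some full run on some history has a type containing $\phi$.*

*Proof.* Fix a strategy as in Lemma 3, a countable spine for each option of each position, and a finite board for each menu.

A *record* is a play following the strategy in which each move is specified by a triple $(x_\alpha,a_\alpha,t_\alpha)$. Here $x_\alpha$ is a point of the offered spine, $a_\alpha$ is a profile of the board for $\mu(x_\alpha)$, and $t_\alpha\in C_{\lambda(a_\alpha)}$. After each record $\pi$, including the empty one, the strategy offers a spine $w_\pi$. This spine has no last point, and it can be empty only if $\pi$ has limit length.

Let $T=\{(\pi,x):x\in w_\pi\}$. Put $(\pi,x)<(\pi',x')$ if either $\pi=\pi'$ and $x<x'$, or $\pi'$ properly extends $\pi$ and its next triple $(y,a,t)$ has $x\le y$. This is a tree. The map $k$ codes the length of $\pi$ together with the index of $x$ in an enumeration of $w_\pi$. Such a coding exists because the lengths have a countable bound.

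For each record $\pi$, consider the downward closed chain
$$h_\pi=\{(\pi|\alpha,x):\alpha<\mathrm{length}(\pi),\ x\le x_\alpha\}\cup\{(\pi,x):x\in w_\pi\}.$$
A moment above this chain would require an exit at or after every point of $w_\pi$ or, if $w_\pi$ is empty, a continuation of a finished play. So $h_\pi$ is a history. Conversely, any history is contained in $h_\pi$, where $\pi$ is the union of its first components, and hence equals $h_\pi$. Distinct records give distinct histories, since spines at successor stages are non-empty and no spine has a last point.

The moment $(\pi,x)$ carries the board for $\mu(x)$. Fix for it a default profile with label $e(x)$. Let $h_\pi$ take $a_\alpha$ at $(\pi|\alpha,x_\alpha)$, and the default profile at its other moments. The profile taken at a moment is determined by any later moment, which gives (C2). Every profile can be named in a triple, which gives (C1). Conditions (M1) and (M2) hold by (B2).

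For (M3), let $(\pi,x)$ be non-trivial, and hence unspent. After a closed position, all labels are spent and all positions are closed. So no position along $\pi$, including the last, is closed. By (B3) and (S3), every piece of $\pi$ has finitely many deviating points, and so does the part of $w_\pi$ before $x$. If infinitely many pieces had a deviating point, some deviating label would be cofinal at the supremum of the first $\omega$ of them. The position there would be closed. Hence $(\pi,x)$ is regular.

By induction on $\pi$, using (S2) and Lemma 2, the concatenation $u$ of its pieces is supported from $I$, and $I\cdot u=R_q$ for the position $q$ reached. The word of $h_\pi$ is $u+w_\pi$, so (S1) gives claim 1.

For claim 2, let $m=(\pi,x)$ and extend $\pi$ by $(x,a,t)$. Support gives a run on the past of $m$ from $I$ to $in(t)$, and (S1) gives a run on the next spine from $out(t)$ to a final boundary. Join them through $t$. Claim 3 follows from (S1) at $start$. ∎

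**Lemma 8 (Utility Intervals).** *Take a marked frame with finitely many choices at each moment and a map $k:T\to\mathbb N$ that is injective on each history. There are non-empty sets $J(h)\subseteq[0,1]$ with the following property. If dominance is computed from the sets*
$$U(m,a):=\bigcup\{J(h):h\text{ takes }a\text{ at }m\},$$
*then the undominated choices are exactly the ideal ones.*

*Proof.* Put $\varepsilon(m)=2^{-k(m)-3}$. These weights sum to at most $1/4$ on every history. A *deviation* on a history is a moment at which it takes a deviating profile. Deviations are regular by (M2) and (M3). Hence the deviations on a history have order type at most $\omega$, and its regular moments form a non-empty initial segment without a last element.

*Construction.* For regular $m$, we define closed intervals $J(m)$ and $J(m,a)$ of positive length, by induction on the number of deviations before $m$.

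If there is such a deviation, let $d$ be the last one and $b$ the profile at $d$ towards $m$. The *base* of $m$ is $J(d,b)$, and we put $P=\{y:d<y<m\}$. Otherwise the base is $[0,1]$, and $P=\{y:y<m\}$. Let $P'$ consist of those $y\in P$ at which the profile towards $m$ is not ideal. If the base is $[\ell,r]$ and $\Delta=r-\ell$, put
$$J(m)=[\ell_m,r_m]:=\Big[\ell+\Delta\sum_{y\in P}\varepsilon(y),\ \ r-\Delta\sum_{y\in P'}\varepsilon(y)\Big],\qquad\delta:=\Delta\varepsilon(m).$$
For a non-deviating profile $a$, put
$$J(m,a)=\begin{cases}[\ell_m+\delta,\ r_m]&\text{if $a$ is ideal,}\\ [\ell_m+\delta,\ r_m-\delta]&\text{otherwise.}\end{cases}$$
These intervals have length at least $\Delta/2$.

A deviating profile receives an interval in the right margin $(r_m-\delta,r_m]$ if it is ideal or lies $\sqsubset$-above a non-deviating profile. Otherwise it receives one in the left margin $[\ell_m,\ell_m+\delta)$. In each margin, the non-ideal profiles receive disjoint intervals, arranged along a linear extension of $\sqsubset$. All ideal deviating profiles share one further interval, which lies to the right of these and ends in $r_m$.

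We have
$$a\sqsubset b\ \Longrightarrow\ J(m,a)<J(m,b).\tag{1}$$
To check this, note that $a$ is not ideal. If $a$ is in the left margin, (1) is immediate from the arrangement. Otherwise $a$ equals or lies above a non-deviating profile. Then $b$ is deviating by (M1) and is placed in the right margin, to the right of $a$.

The intervals are nested: if $m<m'$ are regular and $a$ is the profile towards $m'$, then $J(m')\subseteq J(m,a)\subseteq J(m)$. This follows from the formulae when no deviation lies strictly between $m$ and $m'$, and in general by induction on the number of such deviations. Define $J(h)$ as the intersection of the $J(m)$ for regular $m\in h$. It is non-empty by compactness, and $U(m,a)\subseteq J(m,a)$ for regular $m$.

Now let $m$ be regular and $a$ ideal. We prove two claims.

**(i)** $\sup U(m,a)=r_m$. Fix $N$. Call a moment $y>m$ *bad* on a history if the history takes a non-ideal profile at $y$, and either this profile is deviating or $k(y)\le N$. The bad moments of a history are well-ordered, since all but finitely many are deviations.

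Start with any history taking $a$ at $m$. If it has a bad moment, switch at the first one to a history taking an ideal profile there, and repeat. At limit stages, take a history containing all previous switching moments. By (C2), earlier repairs are preserved, so the switching moments increase strictly. Since $T$ is a set, the process stops at a history $h$ that takes $a$ at $m$ and has no bad moments.

Ideal profiles preserve the right endpoint. Every non-ideal profile taken by $h$ at some $y>m$ is non-deviating and has $k(y)>N$. By the defining formulae, the right endpoints along $h$ therefore fall below $r_m$ by at most $\sum_{j>N}2^{-j-3}$. Thus $\max J(h)\ge r_m-2^{-N}$.

**(ii)** $U(m,a)$ contains a number below $r_m$. Suppose first that a history in the cell has a non-trivial moment $y>m$. Then $y$ is regular. By (1), a non-ideal profile at $y$ has all its values below $r_y\le r_m$, and its cell is included in the cell of $a$. Otherwise, a history $h$ in the cell has no deviations after $m$. All its later moments then have the same base, so $J(h)\subseteq J(m)$ has positive length.

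*Dominance.* Let $m$ be regular. By (1), each non-ideal choice $K$ satisfies $K\prec f_i(K)$. Suppose that $K$ is ideal and $K\prec K'$. By transitivity we may assume that $K'$ is ideal. Let $s$ be a tuple of ideal choices of the other agents. By (i) and (ii), some value in $U(m,(K,s))$ exceeds some value in $U(m,(K',s))$, a contradiction.

If $m$ is irregular, all histories through $m$ have the same regular moments, and hence the same set $J(h)$. So no choice is dominated, and all choices are ideal by (M3). ∎

**Theorem 3 (From Strategies to Models).** *If Builder wins $\mathcal G_\phi$, then conditions 2 and 3 of Theorem 1 hold.*

*Proof.* Apply Lemmas 7 and 8. For each history $h$, let $\Xi_h$ be the non-empty set of triples $(h,\rho,v)$ where $\rho$ is a full run on $h$ and $v\in J(h)$. Let $\Xi=\bigcup_h\Xi_h$.

The new tree consists of all pairs $(m,g)$ where $g$ is any function from $\{y:y<m\}$ to $\Xi$. Put $(m,g)<(m',g')$ iff $m<m'$ and $g\subseteq g'$. Since functions can always be extended, maximal chains project onto maximal chains. The new histories thus correspond to the pairs $(h,g)$ with $g:h\to\Xi$, and each is countable. Choices, the maps $f_i$ and deviating profiles are inherited from the first components. This gives a marked frame.

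Assign a triple in $\Xi_h$ to each $(h,g)$. If $g$ is eventually constant with a value in $\Xi_h$, take that value. Otherwise take any element of $\Xi_h$. If the triple is $(h,\rho,v)$, give the history utility $v$, and make a variable true at its moment over $m$ iff it belongs to $\rho(m)$.

Given a moment $(m,g)$, a history $h\ni m$ and $\xi\in\Xi_h$, we may extend $g$ by the constant $\xi$. Hence the cell of $a$ at $(m,g)$ has exactly the utilities $U(m,a)$. By Lemma 7, its runs take exactly the types $C_{\lambda(a)}$ at $m$. By Lemma 8, the utilitarian and marked readings of $\otimes_i$ coincide.

By induction on $\psi\in\Phi$, the formula $\psi$ is true at the moment over $m$ of a history with run $\rho$ iff $\psi\in\rho(m)$. The temporal cases hold because $\rho$ is full, and the other modal cases hold by (B1). So $\phi$ is satisfied, by claim 3 of Lemma 7. ∎

*Proof of Theorem 1.* Condition 3 implies condition 1. By Theorems 2 and 3, all three conditions are therefore equivalent to Builder winning $\mathcal G_\phi$. This is decidable by Lemmas 3 and 4. ∎

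**The Problem with Real-Valued Utility Functions.** Contrary-to-duty reasoning needs obligations that can be violated, and there are none at or after a flat moment. This is the defect of two-valued utilities noted in [2]. Two formulae measure how far a larger scale repairs it. Let
$$\mathsf{Per}:=\otimes_1^dp\land\Box\mathsf G\otimes_1^dp,\qquad\theta:=\Box r\to(\otimes_1^dp\land\Box\langle Ag\rangle\mathsf F\Box r),$$
$$\mathsf{Col}:=(\Box r\land\theta\land\Box\mathsf G\theta)\to\Diamond\mathsf G(\otimes_1^dp\to\mathsf Fr).$$
The formula $\mathsf{Per}$ says that a violable obligation persists forever. The antecedent of $\mathsf{Col}$ describes a phase $r$ in which this obligation holds, and which may continue whatever the agents do. Its consequent says that on some history the obligation is never in force and violable once the phase is over.

**Theorem 4 (Scales with the Logic of the Reals).** *For every scale $L$ and every $n\ge1$:*

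1. *$\mathsf{Log}(\mathbb R)\subseteq\mathsf{Log}(L)$ iff $\mathbb R\times2$ does not embed in $L$, iff $\mathsf{Col}\in\mathsf{Log}(L)$.*
2. *$\mathsf{Log}(L)\subseteq\mathsf{Log}(\mathbb R)$ iff $\mathbb R$ embeds in $L$, iff $\mathsf{Per}$ has an $L$-valued model.*

*Hence $\mathsf{Log}(L)=\mathsf{Log}(\mathbb R)$ iff $\mathbb R$ embeds in $L$ and $\mathbb R\times2$ does not.*

*Proof.* Composing utilities with an embedding preserves truth. Also, a moment satisfying $\otimes_1^dp$ has a dominated choice. It is therefore not flat, and it has profiles $a,b$ with $U(m,a)\le U(m,b)$.

(1) Suppose $\mathsf{Col}$ fails at a moment $m_\emptyset$ of an $L$-valued model. Given $m_s$ satisfying $\Box r$, use $\theta$ to choose such profiles $a,b$ at $m_s$. Use it again to choose later moments $m_{s0}$ and $m_{s1}$ satisfying $\Box r$, on histories taking $a$ and $b$ respectively.

For $x\in2^\omega$, take a history containing all $m_{x|k}$. Since the consequent fails, this history has a moment satisfying $\otimes_1^dp\land\neg\mathsf Fr$. That moment lies above all $m_{x|k}$ and is not flat. Lemma 6, applied to the sets $U(m_s)$, embeds $\mathbb R\times2$ in $L$.

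Conversely, consider the tree of binary sequences of length less than $\omega+\omega$ whose entries at positions greater than $\omega$ are $0$. Its histories correspond to sequences $x\in2^{\omega+1}$. At lengths up to and including $\omega$, agent 1 chooses the next bit. All other choices are vacuous. Put
$$util(x)=\Big(\sum_{k<\omega}x_k3^{-k},\ x_\omega\Big)\in\mathbb R\times2.$$
Let $p$ say that the next bit is $1$, and let $r$ hold at the finite sequences. The utility function is strictly increasing in the lexicographic order, so $\otimes_1^dp$ holds at all lengths up to and including $\omega$. Hence $\mathsf{Col}$ fails at the root.

Thus $\mathsf{Col}\in\mathsf{Log}(L)$ iff $\mathbb R\times2$ does not embed in $L$. In that case $\mathsf{Log}(\mathbb R)\subseteq\mathsf{Log}(L)$ by Theorem 1. The remaining implication holds because $\mathsf{Col}\in\mathsf{Log}(\mathbb R)$.

(2) If $\mathbb R$ embeds in $L$, then $\mathsf{Log}(L)\subseteq\mathsf{Log}(\mathbb R)$. The finite sequences of the model above, with the first coordinate of $util$, form a real-valued model of $\mathsf{Per}$. So the inclusion implies that $\mathsf{Per}$ has an $L$-valued model. Given such a model, choose moments $m_s$ as in (1), ignoring $r$. Each chain $(m_{x|k})_k$ extends to a history, so Lemma 6 embeds $\mathbb R$ in $L$. ∎

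The pairs $m/h$ of the countermodel in (1), with the undominated choices as ideal ones, form a relational $\mathsf{TDS}$-model. By the soundness theorem of [2], $\mathsf{Col}$ is not derivable in $\mathsf{TDS}$. The countermodel uses all maximal chains, so the validity of $\mathsf{Col}$ depends on the utility scale. By (2), no scale of cardinality below the continuum, such as $\mathbb N$ or $\mathbb Q$, can keep an obligation violable at all future moments. In continuous time the reals cannot do so either.

**Corollary 1.** *Take a real-valued model with a clock $T\to\mathbb R$ that restricts to an order isomorphism on each history. Then every moment is followed by one at which $\otimes_i\psi\leftrightarrow\Box\psi$ holds for all $i$ and $\psi$.*

*Proof.* Otherwise every moment after some $m$ has a dominated choice. Fix clock times $t_0<t_1<\dots<t$ later than that of $m$. Choose moments $m_s>m$ as above, with $m_s$ at time $t_{|s|}$. A history through all $m_{x|k}$ has a non-flat moment at time $t$. By Lemma 6, $\mathbb R\times2$ embeds in $\mathbb R$, which is impossible. ∎

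## 5 Conclusion and Future Work

We proved that the language of $\mathsf{TDS}$ has a decidable logic over Horty's real-valued models without last moments. For this language, the effect of real utilities is captured by a neutral condition: only finitely many deviations precede a violable obligation. We also showed that Debreu's lexicographic obstruction is the only way in which a linear scale can refute a validity of the reals.

We have not given a Hilbert-style axiomatization of $\mathsf{Log}(\mathbb R)$, and we have not determined its complexity. It would also be interesting to add Horty's ought-to-be operator, which compares individual histories and is not covered by our construction.

## A Proofs

**Proof of Lemma 1.** We use addition modulo $N$ to distribute outcomes over choices, a familiar device in STIT logic (see [14]).

Take a board. For a profile $a$ and $x\in\{0,1\}^n$, let $a^x$ be obtained by applying $f_i$ in the coordinates with $x_i=1$. The *block* of $a$ is the map $x\mapsto\lambda(a^x)$. There are at most $N:=|E|^{2^n}$ blocks. The *kind* of $K\in A_i$ records whether $K$ is ideal and which blocks occur in its row. For each tuple $\vec\kappa$ of kinds of the respective agents, fix a surjection $g_{\vec\kappa}$ from $\mathbb Z_N$ onto the blocks of profiles with these kinds.

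The new choices of $i$ are the triples $(\kappa,z,x)$, where $\kappa$ is a kind occurring in $A_i$, $z\in\mathbb Z_N$ and $x\in\{0,1\}$. We require $x=1$ if $\kappa$ is an ideal kind. Put
$$f_i'(\kappa,z,x)=(\kappa,z,1),\qquad\lambda'\big((\kappa_i,z_i,x_i)_i\big)=g_{\vec\kappa}(z_1+\dots+z_n)(x_1,\dots,x_n).$$

Let $K$ have kind $\kappa$. We claim that the row of $(\kappa,z,x)$ has the same labels as the row of $K$ if $x=0$, and as the row of $f_i(K)$ if $x=1$. For $n=1$ this holds because the kind determines the block.

For $n\ge2$, every block used in the new row occurs in the row of $K$, which gives one inclusion. Conversely, let $a_i=K$. Give each other agent $j$ the kind of $a_j$ and the least permitted $x_j$. Choose the $z_j$ so that the sum selects the block of $a$. The resulting label is that of $a$, with $K$ replaced by $f_i(K)$ if $x=1$. This proves the claim.

It follows that the menu is unchanged, as are the label sets of rows and of ideal rows. So (B1) and (B3) are preserved. The new board is trivial iff the old one is, which gives (M2). Two new profiles related by $\sqsubset$ have the same kinds and the same $z_i$. Their labels are therefore those of two old profiles $a^x\sqsubset a^{x'}$, which gives (M1).

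Each agent has at most $4N2^N$ new choices. So all menus can be found by a finite search. ∎

**Proof of Lemma 2.** If $u$ has a last point, every run ends in $out(t)$ for some $t\in C_e$. By support, every such $t$ occurs at the end of a run from $I$.

Now suppose that $u$ has no last point. Take a run $\rho$ from $I$ to $(\gamma,\eta)$, and let $D$ be the set of types it takes cofinally. By finiteness, $D\subseteq\bigcup_{e\in S}C_e$, and $D$ meets each $C_e$ with $e\in S$. For $t\in D$, choose $x$ with $\rho(x)=t$ so late that every type of the run occurs before $x$ and only types in $D$ occur after $x$. Then $t^{\mathsf G}=\gamma\cap\bigcap D\subseteq t$ and $t^{\mathsf H}=\eta\subseteq t$. So $D$ witnesses $(\gamma,\eta)\in R_S$.

Conversely, let $D$ witness $(\gamma,\eta)\in R_S$. Choose $x_0$ from which on only labels in $S$ occur. For each $t\in D$, the points $x\ge x_0$ with $t\in C_{e(x)}$ form a cofinal set. These finitely many sets have pairwise disjoint cofinal subsets: choose increasing points from them in cyclic order, by transfinite recursion, until the chosen points are cofinal.

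Hence we can pick $\rho(x)\in D\cap C_{e(x)}$ for all $x\ge x_0$, using each type of $D$ cofinally. This is a run on $u_{\ge x_0}$ from $in(\rho(x_0))$ to $(\gamma,\eta)$. By support, it extends backwards to a run from $I$. ∎

**Proof of Lemma 3.** We use induction on the number of colours, in the style of [16]. If there are no colours, there are no moves, and $W$ consists of the positions having the empty option.

Otherwise, let $\Gamma$ be the set of colours. For $e\in\Gamma$, an *$e$-move* is a move containing the colour $e$. Given $Y\subseteq Q$, form a game with colours $\Gamma\setminus\{e\}$ as follows. Discard each option containing an $e$-move to a position outside $Y$, and delete all $e$-moves from the remaining options. Let $W_e(Y)$ be the set given by the induction hypothesis. It is monotone in $Y$, since enlarging $Y$ only adds options. In the original game we obtain:

- From $W_e(Y)$, Builder can, within a countable bound, either win or force an $e$-move into $Y$.
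- From outside $W_e(Y)$, Challenger can either avoid losing for $\Omega$ rounds or make an $e$-move to a position outside $Y$.

Call one use of such a strategy a *phase*. Let $Y_0$ be the least fixed point of $Y\mapsto\bigcup_eW_e(Y)$, and $Y_1$ the greatest fixed point of $Y\mapsto\bigcap_eW_e(Y)$. Both are computable. From $Y_0$, Builder wins in at most $|Q|$ phases, by descending through the approximations of $Y_0$.

*Case 1: $\lim(\Gamma)\notin Y_0$.* Put $W=Y_0$. A position outside $Y_0$ is outside every $W_e(Y_0)$. From there, Challenger plays phases for $Y_0$, taking the colours in cyclic order and restarting the cycle at limits. Each completed phase ends outside $Y_0$. At each limit of phases all colours are cofinal, so the position is $\lim(\Gamma)\notin Y_0$. Thus she does not lose in the first $\Omega$ rounds.

*Case 2: $\lim(\Gamma)\in Y_0$.* Put $W=Y_1$. From $Y_1$, Builder plays phases for $Y_1$, taking the colours in cyclic order. Either he wins in one of them, or after $\omega$ phases he reaches $\lim(\Gamma)\in Y_0$ and wins in finitely many more. The total length has a countable bound.

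For Challenger, let $Y^0=Q$ and $Y^{j+1}=\bigcap_eW_e(Y^j)$. A position outside $Y_1$ is outside some $Y^{j+1}$. From there she can play a phase which, if completed, ends outside $Y^j$. No position is outside $Y^0$, so she eventually stays in one phase and does not lose in the first $\Omega$ rounds. ∎

**Proof of Lemma 4.** The empty word can be checked directly. View a non-empty spine as a linear order with unary predicates for menus and labels. Expand it by predicates describing a run for (S1). For each type $t$, add finitely many relations which describe, with $x$ as a parameter, the run on $w_{<x}$ required by (S2) and its starting boundary.

In this finite signature, first-order sentences express the correctness of these runs and specify the set of exits. A countable elementary substructure preserves these sentences. Condition (S3) passes to all subwords. So a countable spine gives the same option.

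For a position $q$ and a set $o$ of moves, being a spine for $q$ with exit set $o$ is effectively expressible in monadic second-order logic. A run is a finite tuple of sets, and a subset of a linear order is finite iff each of its non-empty subsets has a least and a greatest element. By Rabin's theorem [13], it is decidable whether a monadic second-order sentence holds in some countable linear order. (For an earlier use of this theorem in branching time, see [4].) With Lemma 1, this computes all options. ∎

**Proof of Lemma 5.** Fix an agent $i$. For a choice $K$, let $K^\uparrow=\{K\}\cup\{K':K\preceq K'\}$. Let $\Theta(K)$ be the set of types of the pairs $m/h$ with $h$ in some member of $K^\uparrow$. If $K'\in K^\uparrow$, then $\Theta(K')\subseteq\Theta(K)$.

Call $K$ *stable* if equality holds for all $K'\in K^\uparrow$. Since there are finitely many types, each $K^\uparrow$ contains a stable choice. If $K$ is stable, so is every member of $K^\uparrow$. Let $f_i$ fix the stable choices and send each other $K$ to a stable member of $K^\uparrow$.

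(1) Suppose all stable choices are included in $|\psi|_m$, and let $K\not\subseteq|\psi|_m$. Then $K$ is not stable, so $K\preceq f_i(K)$ and $f_i(K)\not\preceq K$. All members of $f_i(K)^\uparrow$ are stable, so $f_i(K)$ is the choice required by Definition 3.

Conversely, suppose that $\otimes_i\psi$ holds and $K\not\subseteq|\psi|_m$. The required choice $K'\succ K$ has $\psi$ in every type of $\Theta(K')$, whereas some type of $\Theta(K)$ omits $\psi$. So $K$ is not stable.

(2) Pass from $a$ to $b$ one coordinate at a time. Each step replaces some $K$ by $f_i(K)\succeq K$. Since cells are non-empty, the resulting inequalities between utility sets compose.

(3) At a flat moment, $K\preceq K'$ holds for all choices $K,K'$. So all choices are stable. ∎

**Proof of Lemma 6.** Choose one binary expansion for each number in $(0,1)$. For numbers $x<y$, there is a closed dyadic interval strictly between them, given by a string $s$. Identifying the numbers with their expansions, we get $U_x\le U_s\le U_y$. Since $U_s$ has at least two elements, $U_x<U_y$. Choosing one element from each $U_x$ embeds $(0,1)$, which is isomorphic to $\mathbb R$. Choosing two elements from each, in increasing order, embeds $\mathbb R\times2$. ∎
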